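\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\newcommand{\tab}{\hspace{.25in}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PICK}{\mathrm{PICK}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Full Profit in the Traveling Repairman Problem:\\ A Square-Root Threshold for Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matching bounds are given on the speedup with which a polynomial-time algorithm for the unrooted traveling repairman problem can serve as many requests as an optimal run at unit speed. Frederickson and Wittman showed that speedup 6 suffices on a tree when window lengths lie between 1 and 2. For lengths between 1 and $D$, their argument uses speedup linear in $D$. We show that the correct order of growth is $\sqrt D$, assuming $\mathrm{FPT}\ne\mathrm{W[1]}$. Even on a line, no polynomial-time algorithm succeeds with speedup $o(\sqrt D)$ unless $\mathrm{FPT}=\mathrm{W[1]}$, or with speedup $O(D^{1/2-\epsilon})$ unless $\mathrm{P}=\mathrm{NP}$. Conversely, speedup $O(\sqrt D)$ suffices on every metric graph. On trees we also determine the price of going slower. For speedup $s$ above an absolute constant and $K=\lceil D/s^2\rceil$, time $n^{O(K)}$ suffices, while the Exponential Time Hypothesis excludes time $f(K)n^{o(K)}$.
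\end{abstract}

\section{Introduction}

In this paper we ask how much extra speed can make up for the intractability of the unrooted traveling repairman problem. An instance consists of a weighted undirected graph and a collection of {\em service requests}, each with a node and a time window. The repairman may begin wherever and whenever he likes, and he earns one unit of profit for each request that he reaches during its window. Window lengths lie between 1 and $D$. We say that an algorithm earns {\em full profit} with speedup $s$ if it always finds a run at speed $s$ that earns at least as much as the best run at speed 1. This is resource augmentation in the sense of Kalyanasundaram and Pruhs \cite{KP}.

Frederickson and Wittman introduced the technique of {\em trimming} each window to a short period \cite{FW1} and used it to trade speed against profit. On a tree their algorithms reach full profit at speedup 4 when $D=1$ \cite{FW2} and at speedup 6 when $D=2$ \cite{FW3}. On a metric graph the same speedups give a $(2+\epsilon)$-approximation. Their analysis has the repairman race back and forth along an optimal run. For general $D$ he must sweep a stretch of length $\Theta(D)$ in every period, so that this argument needs speedup linear in $D$. The alternative proposed in \cite{FW3} keeps the speedup constant but loses a factor of $\log_2 D$ in profit. One might therefore hope that logarithmic speedup restores full profit.

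We show that linear speedup can be improved to $O(\sqrt D)$ and, under a standard assumption, no further. Table~\ref{table:results} lists our results. Here $n$ is the number of nodes plus the number of requests, and polynomial time means a single polynomial for all $D$. The lower bounds concern full profit, and we make no claim about a fixed approximation ratio greater than 1. The upper bounds are asymptotic in $D$ and do not improve the constant 6 for $D=2$.

\begin{table}[!hbt]
\centering
\begin{tabular}{lllll}
\toprule
Network & Speedup & Time & Full profit is & Theorem\\
\midrule
line & $O(D^{1/2-\epsilon})$ & polynomial & impossible unless $\mathrm{P}=\mathrm{NP}$ & \ref{thm:line}\\
line & $o(\sqrt D)$ & polynomial & impossible unless $\mathrm{FPT}=\mathrm{W[1]}$ & \ref{thm:line}\\
any metric & $1240\lceil\sqrt D\,\rceil$ & polynomial & achievable & \ref{thm:metric}\\
\midrule
tree & $s$ & $f(K)n^{o(K)}$ & impossible under ETH & \ref{thm:treelower}\\
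tree & $s\ge1240$ & $n^{O(K)}$ & achievable & \ref{thm:treeupper}\\
\bottomrule
\end{tabular}
\caption{Results for window lengths between 1 and $D$, where $K=\lceil D/s^2\rceil$ and ETH is the Exponential Time Hypothesis.}
\label{table:results}
\end{table}

The square root has the same cause in both directions. A dense trail of unit windows keeps even a fast repairman within distance $O(s)$ of a prescribed route. Where two such trails fork, however, he can serve both for a while and make a surplus. To deny him this surplus, our hard instances leave gaps of $\Theta(s)$ time around each fork. In such a gap he can stray a distance of $\Theta(s^2)$, so the requests that encode the hard problem must lie that far away. Each choice thus takes $\Theta(s^2)$ time, and one window can link $\Theta(D/s^2)$ choices. Our algorithm shows that this obstacle is real. In every interval of length about $\sqrt D$, either it can locate the optimal run, or a surplus exists that frees half of the interval for a long excursion.

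The earlier lower bounds that we know for this problem are stated for unit speed. Tsitsiklis \cite{Tsitsiklis} proved NP-hardness on a line with general windows, and Frederickson and Wittman \cite{FW1} did so on a tree with unit windows. Garg et al.~\cite{GKK} proved superconstant hardness of approximation when a request may have several windows. For single windows, Bansal et al.~\cite{Bansal} gave an $O(\log^2n)$-approximation, and $O(\log D)$-approximations appear in \cite{CK,FW1}. Zhao and Xiao \cite{ZX} recently obtained ratio $O(\sqrt{\log n/\log\log n})$ and showed that it is optimal unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. Gao et al.~\cite{Gao} match the optimal profit on a line by a different relaxation, which widens the windows.

We borrow several ideas. Trimming to half-unit periods and pasting paths together by dynamic programming come from \cite{FW1}. Our reduction on the line uses a grid of inequalities, as in the grid tiling problem of Marx and Sidiropoulos \cite{MS}. It puts monotone clauses on two sides of a row of variables, as in the planar monotone satisfiability problem of de Berg and Khosravi \cite{BK}.

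\section{Service Runs and Known Tools}

Let $d$ denote shortest-path distance. Windows are closed intervals, several requests may share a node, and the bound $D$ is given with the instance. A {\em service run at speedup $s$} is a sequence of {\em events} $(p_1,t_1),(p_2,t_2),\ldots$ in which the requests $p_j$ are distinct, $t_j$ lies in the window of $p_j$, and
\[
d(p_j,p_{j+1})\le s\,(t_{j+1}-t_j).
\]
By the triangle inequality, the corresponding bound holds for any two events of the run. The profit of a run is its number of events, and $\OPT$ is the largest profit at speedup 1. All data are rational, and running times omit a factor polynomial in their bit length.

We use two standard facts. {\sc Clique} is NP-hard, and it is W[1]-hard when parameterized by the size of the clique \cite{Cygan}. Under ETH, no algorithm decides in time $f(k)M^{o(k)}$, for a computable $f$, whether an $M$-vertex graph has a dominating set of size at most $k$ \cite{CHKX,Cygan}. As is usual in this setting, we read $o(\cdot)$ effectively, meaning that the ratio in question tends to zero at a computable rate.

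For a set $Z$ of requests, let $\mu(Z)$ be the weight of a minimum spanning tree of the complete graph on $Z$ with weights $d$, and let $\mu(\emptyset)=0$. The diameter of $Z$ is at most $\mu(Z)$, and doubling the tree orders $Z$ along a path of length at most $2\mu(Z)$. If a unit-speed run serves $Z$ within a time interval of length $B$, then $\mu(Z)\le B$.

\begin{proposition}
There is a polynomial-time procedure $\PICK(X,B)$ that returns a set $Y\subseteq X$ such that $\mu(Y)\le2B$, and $|Y|\ge|Z|$ for every $Z\subseteq X$ with $\mu(Z)\le B$.
\end{proposition}

\begin{proof}
Garg \cite{Garg} gives a polynomial-time 2-approximation for the lightest tree spanning $k$ vertices of a graph. Run it on the complete graph on $X$ for every $k$, and keep the largest tree of weight at most $2B$.
\end{proof}

\section{Convoys That Restrain a Fast Repairman}

Both lower bounds use the following device. Fix an integer $s\ge1$, and let $g=6s$. Let $F$ and $T$ be positive multiples of $g$ with $2F<T$. Divide the time interval $[0,\ell T]$ into $\ell$ {\em stages} of length $T$. The first and last $F$ time units of a stage are its {\em margins}, and the part between them is its {\em core}. All of these intervals are closed.

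Consider a tree with $m$ requests, called {\em targets}, whose windows lie in $[0,\ell T]$. Each stage has a nonempty set of {\em vehicles}. A vehicle $P$ is a point $P(t)$ that moves along the edges of the tree at speed at most 1 during its stage. It {\em hits} a target if it is at the node of the target at some time in its window. We call this arrangement a {\em convoy} if the following conditions hold.

\begin{enumerate}
\item[(C1)] The vehicles of a stage start at a common point and finish at a common point. The next stage starts at that finishing point.
\item[(C2)] At each multiple of $g$ in a margin, any two vehicles coincide or are at least $g$ apart.
\item[(C3)] Throughout a core, any two vehicles are at least $g$ apart.
\item[(C4)] Throughout a margin, every vehicle is at distance at least $g^2$ from every target.
\item[(C5)] A vehicle that does not hit a target is at distance at least $g$ from it at all times of its stage that lie in the window of the target.
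\end{enumerate}

A convoy is {\em solvable} if one vehicle can be chosen from each stage so that every target is hit. The {\em checkpoints} are the even integer times in the cores and the multiples of $g$ in the margins. For each checkpoint $\tau$ and each distinct point occupied by a vehicle at time $\tau$, add one request with window $[\tau,\tau+1]$, subdividing an edge if necessary. We call these requests {\em guards}. Let $\Pi$ be $m$ plus the number of checkpoints.

\begin{lemma}[Convoy]\label{lemma:convoy}
If the convoy is solvable, then $\OPT\ge\Pi$. If it is not, then every run at speedup $s$ has profit less than $\Pi$.
\end{lemma}

\begin{proof}
If the convoy is solvable, then by (C1) a unit-speed repairman can follow the chosen vehicles. He serves every target and one guard at each checkpoint.

Now suppose that a run at speedup $s$ has profit at least $\Pi$. Two guards of the same checkpoint are at least $g>s$ apart, so the run serves at most one of them. Hence it serves every target and exactly one guard $y_\tau$ of each checkpoint $\tau$.

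Let $\tau$ and $\tau+2$ be checkpoints in one core, with $y_\tau$ at $P(\tau)$ and $y_{\tau+2}$ at $P'(\tau+2)$. These guards are served at most 3 time units apart, so $d(P(\tau),P'(\tau))\le3s+2<g$. By (C3), $P=P'$. Thus all guards served in a core belong to one vehicle, which we choose for that stage.

Let target $q$ be served at time $t$. If $t$ lay in a margin, then the last multiple $\tau$ of $g$ with $\tau\le t$ would satisfy $d(q,y_\tau)\le sg<g^2$, contrary to (C4). So $t$ lies in a core. Let $P$ be the vehicle chosen there, and let $\tau$ be the last even integer with $\tau\le t$. Then $d(q,P(t))\le d(q,y_\tau)+2\le2s+2<g$. By (C5), $P$ hits $q$.
\end{proof}

Consequently, an algorithm that earns full profit with speedup at most $s$ decides whether the convoy is solvable.

\section{A Lower Bound on Running Time for Trees}

Let $G$ be a graph on the vertices $0,\ldots,M-1$, let $k\le M$, and let $s\ge M^2$ be an integer. Set
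\[
\Delta=(2M+1)g,\qquad F=M\Delta,\qquad L=F+g^2,\qquad T=2L+F.
\]
Since $M(2M+1)\le g$, we have $F\le g^2$ and $T\le5g^2=180s^2$.

The tree has a center $o$, two long legs of length $L$ that end in {\em depots}, and one short leg of length $g$ for each vertex of $G$. The tip of each short leg holds a target with window $[0,kT]$. There are $k$ stages, which lead from one depot to the other in alternating directions.

Each stage has one vehicle for each vertex $x$. This vehicle waits for time $x\Delta$ and then drives to $o$ at unit speed. There it spends $2g$ time units on each vertex $v$ in turn. It visits the tip of leg $v$ and returns if $v$ is equal or adjacent to $x$, and otherwise it waits at $o$. It then drives to the other depot, arriving $x\Delta+2L+2Mg<T$ time units after the stage began, and waits.

\begin{lemma}\label{lemma:spider}
This arrangement is a convoy. It is solvable if and only if $G$ has a dominating set of size at most $k$.
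\end{lemma}

\begin{proof}
Condition (C1) is immediate. In a margin every vehicle is within $F=L-g^2$ of a depot, which gives (C4). At a multiple of $g$, its distance from that depot is a multiple of $g$, which gives (C2).

The core occupies times $[F,2L]$ of the stage, when every vehicle has departed and none has arrived. Project the vehicles onto the path between the depots. The projections make the same unit-speed trip, with one pause of length $2Mg$, and their departure times differ by at least $\Delta$. They are therefore at least $\Delta-2Mg=g$ apart, which gives (C3).

Vehicle $x$ hits exactly the targets of the vertices that $x$ dominates, and it enters no other short leg. This gives (C5) and the equivalence.
\end{proof}

\begin{theorem}\label{thm:treelower}
Under ETH, no algorithm that is given a tree instance and a speedup $s$ earns full profit in time $f(K)n^{o(K)}$, where $K=\lceil D/s^2\rceil$ and $f$ is computable. This holds even for subdivided stars with only two window lengths, and for $s$ above any fixed constant.
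\end{theorem}

\begin{proof}
Take $s=M^2$ and $D=180ks^2$. Then $K=180k$, and the instance with its guards has size $M^{O(1)}$. By Lemmas~\ref{lemma:convoy} and~\ref{lemma:spider}, such an algorithm would decide the dominating set problem in time $f(180k)M^{o(k)}$.
\end{proof}

\section{A Lower Bound on Speedup for the Line}

On a line, condition (C3) prevents vehicles from passing each other. We will see that a target can still express a disjunction of inequalities, and that such disjunctions can encode {\sc Clique}.

\subsection{Clauses as Targets}

Consider variables $x_1,\ldots,x_\ell$, each with a nonempty domain contained in $\{0,\ldots,M-1\}$. Variable $x_i$ has a {\em right depth} $\rho_i$ and a {\em left depth} $\lambda_i$, both in $\{0,\ldots,\Lambda\}$. A {\em right clause} has two ends $i<i'$, an integer {\em level} $j\ge0$, and thresholds $\alpha,\beta,\theta\in\{0,\ldots,M-1\}$. We require $\rho_i,\rho_{i'}>j$, and $\rho_e\le j$ for all $i<e<i'$. The clause states that
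\[
x_i\ge\alpha,\quad\mbox{or}\quad x_{i'}\ge\beta,\quad\mbox{or}\quad x_e\ge\theta\ \mbox{ for some $e$ with $i<e<i'$ and $\rho_e=j$}.
\]
A {\em left clause} is defined in the same way, using left depths and the inequalities $x_i\le\alpha$, $x_{i'}\le\beta$, and $x_e\le\theta$.

\begin{lemma}\label{lemma:clauses}
Given a system of right and left clauses and an integer $s$ with $6s\ge(4\Lambda+6)M$, we can construct a convoy on a line, with $\ell$ stages of length $T\le180s^2$, that is solvable if and only if the system is satisfiable. The construction, including the guards, takes time polynomial in $s$ and the size of the system.
\end{lemma}

\begin{proof}
Set $F=Mg$, $L=F+g^2$, and $T=2F+4(L+\Lambda F)$. Then $T=4g^2+(4\Lambda+6)Mg\le5g^2$. Define the points
\[
z^+(j,y)=L+jF+yg,\qquad z^-(j,y)=-L-jF+yg\qquad(j\ge0,\ 0\le y<M).
\]
Stage $i$ has a vehicle for each value $x$ in the domain of $x_i$. All driving is at unit speed. In the first margin, vehicle $x$ drives from 0 to $xg$ and waits. In the core, it drives right to $z^+(\rho_i,x)$, left to $z^-(\lambda_i,x)$, and right to $xg$, and then waits. In the last margin, it returns to 0 and waits.

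Conditions (C1) and (C2) are clear. In the core the vehicles move as a rigid formation, which gives (C3). Every target will be at a point $z^\pm(j,y)$, and hence at distance at least $g^2$ from $[0,F]$. This gives (C4).

For a right clause, put a target at $z^+(j,\theta)$. Its window opens when a vehicle with value $\alpha$ in stage $i$ would pass this point moving left. It closes when a vehicle with value $\beta$ in stage $i'$ would pass this point moving right. These times exist because $\rho_i,\rho_{i'}>j$, whether or not $\alpha$ and $\beta$ belong to the domains.

When the window opens, vehicle $x$ of stage $i$ is at offset $(x-\alpha)g$ from the target and is moving left. If $x\ge\alpha$, it hits the target. Otherwise it stays at least $g$ to the left of the target for the rest of the stage. When the window closes, vehicle $x$ of stage $i'$ is at offset $(x-\beta)g$ and has never moved left. If $x\ge\beta$, it has hit the target. Otherwise it has stayed at least $g$ away. For $i<e<i'$, vehicle $x$ of stage $e$ turns at $z^+(\rho_e,x)$. It hits the target if $\rho_e=j$ and $x\ge\theta$, and otherwise it stays at least $g$ away. Thus (C5) holds, and the chosen vehicles hit the target exactly when their values satisfy the clause.

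For a left clause, put the target at $z^-(j,\theta)$. Its window opens when vehicle $\alpha$ of stage $i$ would pass it moving right, and closes when vehicle $\beta$ of stage $i'$ would pass it moving left. The vehicles that hit it are those with $x\le\alpha$ in stage $i$, those with $x\le\beta$ in stage $i'$, and those with $x\le\theta$ in an intermediate stage of left depth $j$. All others stay at least $g$ to its right during the window.
\end{proof}

\subsection{Encoding a Clique}

\begin{lemma}\label{lemma:clique}
Given a simple graph $G$ with $\nu$ vertices and at least one edge, and an integer $k\le\nu$, we can construct in polynomial time a system of clauses with $\ell\le4k^2$, $\Lambda=4k$, and $M=\nu^4+1$ that is satisfiable if and only if $G$ has a clique of size $k$.
\end{lemma}

\begin{proof}
Number the vertices $1,\ldots,\nu$, and let $N=\nu^2$. Take a grid with $k$ rows and $2k$ columns. Cell $(r,c)$ has a variable that selects a pair $(u,v)$ of vertices. The allowed pairs are those with $u=v$ if $r=\lceil c/2\rceil$, and those with $uv$ an edge otherwise. A pair is coded by the value $\nu(v-1)+u$ if $r+c$ is even, and by $\nu(\nu-v)+u$ if $r+c$ is odd. Thus a code $x$ lies in $\{1,\ldots,N\}$, and its {\em key} $\lceil x/\nu\rceil$ is $v$ or $\nu+1-v$, respectively.

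List the cells row by row, taking odd rows by increasing column and even rows by decreasing column. Insert a {\em link} variable between every two consecutive cells of a row. A cell in column $c$ has right depth $2(2k+1-c)$ and left depth $2c$. Both depths of a link are 0.

{\em Row constraints.} We want consecutive cells of a row to agree in $u$, and also in $v$ if their columns are $2j-1$ and $2j$. Let $x$ and $x'$ be their variables, let $\mathcal R\subseteq\{1,\ldots,N\}^2$ be the desired relation between codes, and let $y$ be their link. The function
\[
\phi(a,a')=N^2+N+1-a-Na'
\]
maps $\{1,\ldots,N\}^2$ bijectively to $\{1,\ldots,N^2\}$ and decreases in each argument. Give $y$ the domain $\phi(\mathcal R)$. For all $a,a'\in\{1,\ldots,N\}$, add the following right clause and left clause at level 0:
\begin{align*}
&x\ge a+1\quad\mbox{or}\quad x'\ge a'+1\quad\mbox{or}\quad y\ge\phi(a,a'),\\
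&x\le a-1\quad\mbox{or}\quad x'\le a'-1\quad\mbox{or}\quad y\le\phi(a,a').
\end{align*}
If $y=\phi(x,x')$, then all of these hold by monotonicity. Conversely, the two clauses with $(a,a')=(x,x')$ force $y=\phi(x,x')$. Hence the link has a satisfying value exactly when $(x,x')\in\mathcal R$.

{\em Column constraints.} Let $x$ and $x'$ be the variables of cells $(r,c)$ and $(r+1,c)$. If $r$ is odd, the cells listed between them have columns greater than $c$. Add the right clauses
\[
x\ge\nu a+1\quad\mbox{or}\quad x'\ge\nu(\nu-a)+1\qquad(a=1,\ldots,\nu-1)
\]
at level $2(2k+1-c)-1$. Together they say that the two keys sum to at least $\nu+1$. If $r$ is even, the cells listed between them have columns less than $c$. Add the left clauses
\[
x\le\nu a\quad\mbox{or}\quad x'\le\nu(\nu-a)\qquad(a=1,\ldots,\nu-1)
\]
at level $2c-1$. Together they say that the keys sum to at most $\nu+1$. In both cases every intermediate variable has depth below the level, so the clauses have the required form with no third alternative. Substituting the keys shows that these constraints say exactly that $v$ is nonincreasing down every odd column and nondecreasing down every even column.

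In a satisfying assignment, row $r$ has a common first vertex $u_r$. Its columns $2j-1$ and $2j$ have a common second vertex $v_{r,j}$. This vertex is both nonincreasing and nondecreasing in $r$, so $v_{r,j}=v_{j,j}=u_j$. Hence $u_ru_j$ is an edge whenever $r\ne j$. Conversely, given a clique $u_1,\ldots,u_k$, we satisfy the system by selecting $(u_r,u_{\lceil c/2\rceil})$ in cell $(r,c)$ and setting each link to $\phi(x,x')$.
\end{proof}

\begin{theorem}\label{thm:line}
Suppose that a polynomial-time algorithm earns full profit on a line with speedup $\sigma(D)$. If $\sigma(D)=o(\sqrt D)$, then $\mathrm{FPT}=\mathrm{W[1]}$. If $\sigma(D)=O(D^{1/2-\epsilon})$ for some $\epsilon>0$, then $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
If $\sigma(D)=o(\sqrt D)$, there is a computable integer $s_0(k)$ such that $\sigma(720k^2s^2)\le s$ for all $s\ge s_0(k)$. Given $G$ and $k$, take $s=\max\{s_0(k),8k\nu^4\}$, so that $6s\ge(16k+6)(\nu^4+1)$. Lemmas~\ref{lemma:clique} and~\ref{lemma:clauses} give an instance of size $s^{O(1)}$. Its windows have lengths between 1 and $\ell T\le720k^2s^2$, and we set $D=720k^2s^2$. The algorithm then uses speedup at most $s$. By the Convoy Lemma, it decides {\sc Clique} in time $(s_0(k)+\nu)^{O(1)}$. If $\sigma(D)=O(D^{1/2-\epsilon})$, then $s_0(k)$ can be taken polynomial in $k$, and this time is polynomial.
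\end{proof}

\section{An Algorithm with Speedup $O(\sqrt D)$}
\label{section:metric}

Fix an integer $h\ge1$, and let $H=h^2$. A {\em period} is an interval $[j/2,(j+1)/2]$ for an integer $j$. {\em Epoch} $i$ is the interval $[ih,(i+1)h]$, which consists of $2h$ periods. Let $J(p)$ be the set of consecutive epochs contained in the window of request $p$. We call $p$ {\em short} if $J(p)$ is empty, {\em medium} if $1\le|J(p)|\le h$, and {\em long} otherwise. There are no long requests when $h\ge\sqrt D$, but we prove the lemmas of this section for every $h$ so that we can reuse them in Sect.~\ref{section:trees}.

Trim each short request to the first period contained in its window. Its {\em home} is the epoch containing that period. The home of any other request is the first epoch in $J(p)$. Let $S_i$ be the set of short requests with home $i$.

For the analysis, fix an optimal unit-speed run $R^*$. Let it serve the set $O$, with request $p$ served at time $t_p$, and let $O_i=O\cap S_i$. We measure how far a request $v$ is from $R^*$ at epoch $i$ by
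\[
\delta_i(v)=\min_{p\in O}\,\{d(v,p)+|t_p-ih|\}.
\]
Since $d(p,q)\le|t_p-t_q|$ for $p,q\in O$, the triangle inequality gives
\begin{equation}\label{eq:delta}
d(u,v)\le\delta_i(u)+\delta_j(v)+|i-j|h,\qquad
\delta_i(u)\le d(u,v)+\delta_j(v)+|i-j|h.
\end{equation}
The definitions also give the following facts.
\begin{enumerate}
\item[(F1)] If $p\in O_i$, then $t_p\in[ih-h,ih+2h]$. Hence $\delta_i(p)\le2h$ and $\mu(O_i)\le3h$.
\item[(F2)] If $p\in O$ is medium and $i\in J(p)$, then $t_p\in[ih-H,ih+2H]$.
\item[(F3)] If $p\in O$ is medium or long, there is an epoch $i=i(p)$ in $J(p)$ with $t_p\in[ih-h,ih+2h]$. Hence $\delta_{i(p)}(p)\le2h$.
\end{enumerate}

\subsection{Tracking an Optimal Run}

Call epoch $i$ {\em loose} if there is a set $Z$ with
\[
O_i\subseteq Z\subseteq S_i,\qquad|Z|\ge2|O_i|,\qquad\mu(Z)\le31h,
\]
and call it {\em taut} otherwise. An epoch with $O_i=\emptyset$ is loose, so every taut epoch is a home. The following procedure follows $R^*$ through any number of consecutive taut epochs, starting from a single guess.

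\begin{center}
\begin{tabular}{l}
\toprule
\textbf{TRACK}(epochs $a\le b$, request $u$)\\
\midrule
\tab Set $c_{a-1}$ to $u$.\\
\tab For $i$ from $a$ to $b-1$,\\
\tab\tab Set $Q_i$ to $\PICK(\{p\in S_i: d(p,c_{i-1})\le11h\},\,3h)$.\\
\tab\tab If $Q_i$ is empty, fail. Otherwise set $c_i$ to the first request in $Q_i$.\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}[Tracking]\label{lemma:track}
Suppose that epochs $a,\ldots,b-1$ are taut, and that $u\in O_a$ if $a<b$. Then TRACK does not fail. For $a\le i<b$ we have $|Q_i|\ge|O_i|$, $\mu(Q_i)\le6h$, and $\delta_i\le8h$ on $Q_i$.
\end{lemma}

\begin{proof}
We maintain the invariant $\delta_i(c_{i-1})\le9h$, which holds for $i=a$ by (F1). By (F1) and (\ref{eq:delta}), all of $O_i$ lies within $11h$ of $c_{i-1}$. Thus $|Q_i|\ge|O_i|>0$ and $\mu(Q_i)\le6h$.

Both $O_i$ and $Q_i$ lie within $11h$ of $c_{i-1}$, so $\mu(O_i\cup Q_i)\le3h+6h+22h=31h$. If the two sets were disjoint, their union would show that epoch $i$ is loose. They therefore share a request, and $\delta_i\le6h+2h$ on $Q_i$. In particular, $\delta_{i+1}(c_i)\le9h$.
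\end{proof}

\subsection{Serving an Epoch}

A {\em load} for epoch $i$ consists of a set $Q\subseteq S_i$, a set $Y$ of requests whose windows contain the epoch, and one of two layouts. We order $Q$ and $Y$ along paths of lengths at most $2\mu(Q)$ and $2\mu(Y)$. The layout divides the epoch into {\em slots} and gives each slot an ordered {\em batch} of requests.

In the {\em interleaved} layout, the slots are the $2h$ periods. Cut the path of $Y$ into $2h$ pieces of equal length, assigning each request to one piece. The batch of a period consists of the requests of $Q$ trimmed to that period, followed by one of the pieces.

In the {\em split} layout, choose a half of the epoch to which at least half of $Q$ has been trimmed. Each period in this half is a slot, whose batch consists of the requests of $Q$ trimmed to it. The rest of $Q$ is dropped. The other half of the epoch is a single slot with batch $Y$.

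In either layout, each batch is served in order, at constant speed, during the middle half of its slot. Every event then lies in the window of its request. We generate only the nonempty batches, which takes polynomial time.

Call a load {\em good} if it meets the following three conditions.
\begin{enumerate}
\item[(G1)] $\mu(Q)\le62h$ and $\mu(Y)\le62H$.
\item[(G2)] $\delta_i\le62h$ on $Q$.
\item[(G3)] $\delta_i\le62h$ on $Y$ if the load is interleaved, and $\delta_i\le62H$ on $Y$ if it is split.
\end{enumerate}

\begin{lemma}\label{lemma:speed}
Good loads for distinct epochs, with pairwise disjoint sets of requests, together form a service run at speedup $1240h$.
\end{lemma}

\begin{proof}
The batch of a period has length at most $124h+124h+62h=310h$. The three terms bound its part of $Q$, the step from $Q$ to $Y$ (by (\ref{eq:delta})), and its piece of $Y$. The batch $Y$ of a split load has length at most $124H$, and its slot has length $h/2$. Thus the batch of any slot $I$ has length at most $620h|I|$. It is served in time $|I|/2$, so speedup $1240h$ suffices within a batch.

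Every request in a slot $I$ of epoch $i$ has $\delta_i\le124h|I|$. Consider consecutive events in different slots $I$ and $I'$, lying in epochs $i$ and $j$, and let $\tau$ be the time between them. Then $\tau\ge(|I|+|I'|)/4\ge1/4$ and $|i-j|h\le\tau+h$. By (\ref{eq:delta}), the distance between the two requests is at most
\[
124h(|I|+|I'|)+\tau+h\le496h\tau+\tau+4h\tau\le501h\tau.\qedhere
\]
\end{proof}

\subsection{Assembling Blocks}

Cut the sequence of epochs after every loose epoch. Each resulting {\em true block} $[a,b]$ consists of at most $n$ taut epochs followed by the loose epoch $b$. The next procedure handles the short and medium requests whose homes lie in a guessed block. Each of $v$ and $w$ is a request or {\em nil}, and we regard nil as infinitely far from every request.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{BLOCK}$(a,b,u,v,w)$\\
\midrule
\tab Run TRACK$(a,b,u)$, and fail if it fails.\\
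\tab For each medium request $p$ with home in $[a,b]$,\\
\tab\tab If $b\in J(p)$, put $p$ in $X_b$.\\
\tab\tab Otherwise put $p$ in $X_i$ for the first $i\in J(p)$ with $d(p,c_i)\le10h$, if any.\\
\tab For $i$ from $a$ to $b-1$,\\
\tab\tab Set $Y_i$ to $\PICK(X_i,3H)$, and give epoch $i$ the interleaved load $(Q_i,Y_i)$.\\
\tab Set $Q_b$ to $\PICK(\{p\in S_b:d(p,v)\le31h\},\,31h)$.\\
\tab Set $Y_b$ to $\PICK(\{p\in X_b:d(p,w)\le3H\},\,3H)$.\\
\tab Give epoch $b$ the split load $(Q_b,Y_b)$.\\
\bottomrule
\end{tabular}
\end{center}

If $p$ has its home in $[a,b]$ and $b\notin J(p)$, then $J(p)\subseteq[a,b-1]$. Thus every $c_i$ used by BLOCK is defined.

\begin{lemma}\label{lemma:block}
For every true block $[a,b]$ there are $u$, $v$, and $w$ for which BLOCK produces good loads. Among the short and medium requests with homes in $[a,b]$, these loads serve at least as many as $R^*$ does. Moreover, $\mu(Y_i)\le6H$ and $\delta_i\le18H$ on $Y_i$ for $a\le i\le b$.
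\end{lemma}

\begin{proof}
Choose $u$ as in the Tracking Lemma, which accounts for the short requests with homes before $b$. Choose $v\in O_b$ and $w\in O\cap X_b$, using nil when the set is empty.

If $O_b\ne\emptyset$, the set $Z$ that makes $b$ loose contains $v$ and hence lies within $31h$ of $v$. Therefore $|Q_b|\ge2|O_b|$, and the split layout serves at least $|O_b|$ short requests. We also have $\mu(Q_b)\le62h$ and $\delta_b\le33h$ on $Q_b$.

Let $p\in O$ be medium with home in $[a,b]$. If $b\notin J(p)$, then (F3) and the Tracking Lemma give $d(p,c_{i(p)})\le2h+8h$. So in either case $p$ is put in some $X_i$. By (F2), $\mu(O\cap X_i)\le3H$ for every $i$, and $O\cap X_b$ lies within $3H$ of $w$. Hence $|Y_i|\ge|O\cap X_i|$ and $\mu(Y_i)\le6H$. Finally, $\delta_i\le10h+8h$ on $Y_i$ for $i<b$, and $\delta_b\le3H+2H$ on $Y_b$.
\end{proof}

\begin{theorem}\label{thm:metric}
On any metric graph with window lengths between 1 and $D$, full profit can be earned in polynomial time with speedup $1240\lceil\sqrt D\,\rceil$.
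\end{theorem}

\begin{proof}
Let $h=\lceil\sqrt D\,\rceil$, so that no request is long. Run BLOCK for every home $a$, every $b$ with $a\le b\le a+n$, and all $u$, $v$, and $w$. This gives $O(n^5)$ candidates. Keep those whose events form a nonempty run at speedup $1240h$.

Draw an arc from a candidate on $[a,b]$ to a candidate on $[a',b']$ if $b<a'$ and, at this speedup, the first event of the latter can follow the last event of the former. The resulting digraph is acyclic. Weight each candidate by its profit, and return the events along a path of maximum weight. A candidate serves only requests with homes in its own range, so no request is repeated and the output is a service run.

A true block that contains a home begins with a home, since all of its epochs but the last are taut. For each such block take the candidate of Lemma~\ref{lemma:block}. By Lemma~\ref{lemma:speed}, the nonempty ones are kept and form a path. Its weight is at least $\OPT$.
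\end{proof}

\section{Trading Speedup for Running Time on Trees}
\label{section:trees}

We now allow any $h\ge1$, and we write $\kappa=\lceil D/H\rceil$. Blocks handle the short and medium requests as before. For the long requests we need a covering procedure that uses the tree structure.

\begin{lemma}\label{lemma:cover}
Suppose that we are given a tree, nodes $w_1,\ldots,w_m$, sets $A_1,\ldots,A_m$ of requests, and a bound $B>0$. Say that subtrees $T_e\ni w_e$ cover request $p$ if $p\in A_e$ and $p$ lies on $T_e$ for some $e$. In time $n^{O(m)}$ we can find subtrees of weight at most $2B$ each that cover at least as many requests as any subtrees of weight at most $B$ each.
\end{lemma}

\begin{proof}
Round the edge weights down to multiples of $B/n$. A subtree of rounded weight at most $B$ has true weight at most $2B$, so it suffices to solve the rounded problem exactly. Label each node with the set of indices $e$ for which it lies in $T_e$. A labeling describes subtrees exactly when each $w_e$ has index $e$ and, on every edge, the endpoint nearer to $w_e$ has index $e$ whenever the other endpoint does. The number of requests covered at a node depends only on its label. We can therefore use dynamic programming from the leaves upward, merging one child at a time. A table is indexed by the label of its top node and the $m$ rounded weights used so far, so it has at most $2^m(n+1)^m$ entries.
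\end{proof}

{\em Era} $e$ consists of the $h$ epochs $eh,\ldots,eh+h-1$. A {\em sketch} of era $e$ is either nil, or a request $w_e$ together with one of the following.
\begin{enumerate}
\item[(i)] A request $u$. In this case we run TRACK$(eh,eh+h,u)$.
\item[(ii)] Requests $u,u'$ and epochs $f\le f'$ of the era. Here $f$ is the first epoch of the era or immediately follows a home, and $f'$ is the last epoch of the era or immediately precedes a home. In this case we run TRACK$(eh,f,u)$ and TRACK$(f'+1,eh+h,u')$.
\end{enumerate}
Discard a sketch if TRACK fails. Each era has $O(n^5)$ sketches. A long request $p$ is {\em eligible} for a sketch if $J(p)$ contains $f$, or $f'$, or a tracked epoch $i$ with $d(p,c_i)\le10h$. The first such epoch is the {\em place} of $p$ in the sketch. No request is eligible for nil.

{\em Group} $j$ consists of the long requests with homes in eras $j\kappa,\ldots,j\kappa+\kappa-1$. Since $|J(p)|\le\kappa h$, each of these requests has $J(p)$ within eras $j\kappa,\ldots,j\kappa+2\kappa-1$. We say that the group {\em uses} these $2\kappa$ eras, so that an era is used by at most two groups. We ignore empty groups.

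For each group and each choice of sketches for its eras, apply Lemma~\ref{lemma:cover} to the sketches other than nil. Take $B=3H$, and let $A_e$ consist of the requests of the group that are eligible in era $e$. Send each covered request to its place in one era that covers it. We call the result a {\em placement} of the group. Each group has $n^{O(\kappa)}$ placements.

\begin{lemma}\label{lemma:place}
There is a choice of one placement for each group that places at least as many long requests as $R^*$ serves. If $V_i$ is the set that it sends to epoch $i$, then the loads of Lemma~\ref{lemma:block} remain good when $Y_i$ is replaced by $Y_i\cup V_i$.
\end{lemma}

\begin{proof}
Let $O^e$ be the set of long requests $p\in O$ with $i(p)$ in era $e$. By (F3), they are served during $[eH-h,(e+1)H+h]$, so they span a subtree of weight at most $3H$. If $O^e$ is empty, choose the nil sketch. Otherwise choose $w_e\in O^e$. Use form (i) if the whole era is taut, and otherwise use form (ii) with $f$ and $f'$ the first and last loose epochs of the era. This choice is allowed because taut epochs are homes. Choose the starting requests as in the Tracking Lemma. Both groups that use the era take this sketch.

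Every $p\in O^e$ is eligible. If $i(p)$ is tracked, then $d(p,c_{i(p)})\le10h$. Otherwise $f\le i(p)\le f'$. The interval $J(p)$ contains $i(p)$ and has more than $h$ epochs, so it then contains $f$ or $f'$. The subtrees spanned by the sets $O^e$ thus cover all requests of $O$ in each group, and Lemma~\ref{lemma:cover} gives the first claim.

Let epoch $i$ lie in era $e$, with $V_i\ne\emptyset$. The set $V_i$ lies on at most two subtrees, each containing $w_e$ and weighing at most $6H$. Hence $\mu(V_i)\le24H$. Since $\delta_i(w_e)\le2H$, we have $\delta_i\le8H$ on $V_i$. By Lemma~\ref{lemma:block} and (\ref{eq:delta}),
\[
\mu(Y_i\cup V_i)\le6H+24H+(18H+8H)\le62H.
\]
If the load of epoch $i$ is interleaved, then $i$ is taut and so is neither $f$ nor $f'$. It is then a tracked epoch of the sketch, and $\delta_i\le10h+8h$ on $V_i$.
\end{proof}

\begin{theorem}\label{thm:treeupper}
On a tree with window lengths between 1 and $D$, full profit can be earned with any speedup $s\ge1240$ in time $n^{O(K)}$, where $K=\lceil D/s^2\rceil$.
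\end{theorem}

\begin{proof}
Take $h=\lfloor s/1240\rfloor$, so that $\kappa=O(K)$. Call an epoch {\em active} if it is a home, is adjacent to a home, or is the first or last epoch of an era used by some group. There are $O(n\kappa)$ active epochs, and they include every place. Generate candidates by running BLOCK for every active $a$, every $b$ with $a\le b\le a+n$, and all $u$, $v$, and $w$. If a call does not fail, all of its epochs are active.

Sweep through the active epochs by dynamic programming. A state at epoch $i$ records a candidate containing $i$, a placement for each of the at most two groups that use the era of $i$, and the last event served so far, if any. The candidate and the placements determine the load of epoch $i$, with $V_i$ added to $Y_i$, and hence its events. There are therefore $n^{O(\kappa)}$ possible events and $n^{O(\kappa)}$ states.

A transition to the next active epoch keeps the candidate unless it has ended, in which case it selects a candidate that begins at the new epoch. It keeps the placement of every group still in use and selects one for each new group. It is allowed if the new events can follow the last event, and one another, at speedup $s$. For each state we store a sequence of events of maximum profit.

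A short or medium request can be served only in the one selected candidate that contains its home. A long request can be served only as directed by the one selected placement of its group. Thus no request is repeated, and every stored sequence is a service run. A true block that contains an active epoch begins with one. By Lemma~\ref{lemma:speed}, the choices of Lemmas~\ref{lemma:block} and~\ref{lemma:place} therefore give an allowed sequence of transitions, and its profit is at least $\OPT$.
\end{proof}

\section{Conclusion}

Assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, the speedup needed to earn full profit in polynomial time has order $\sqrt D$, and this order is the same for lines, trees, and general metric graphs. On trees, smaller speedups down to an absolute constant can be bought with running time, and under ETH the exponent $\Theta(\lceil D/s^2\rceil)$ is the best possible.

Several questions remain. We have not tried to optimize the constant 1240, and our bounds do not determine the best speedup for small values such as $D=2$. We also do not know whether Theorem~\ref{thm:treeupper} extends to all metric graphs, since Lemma~\ref{lemma:cover} relies on the tree. Finally, our reduction on the line uses $\Theta(k^2)$ stages for a clique of size $k$, which leaves room for an exponent of order $\sqrt K$ on the line.

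\end{document}
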